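\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\sort}{\mathit{sort}}
\newcommand{\nxt}{\mathit{succ}}
\newcommand{\rk}{\mathit{rank}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{\Large Faster Resource Oblivious List Ranking for Multicores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study list ranking on a multicore with $p$ cores, private caches of size $M$, blocks of size $B$ and cache miss cost $b$, counting the delays caused by false sharing. Let $\sort(n)=(n/B)\log_M n$. Cole and Ramachandran gave a resource oblivious algorithm that runs under their Priority Work Stealing scheduler (PWS) in time
$O((n\log n+b\cdot\sort(n))/p+b\log p\log^2 n\log\log n)$,
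provided that $M\ge B^2\log^2B\log\log B$ and that $n$ exceeds $Mp$ by an iterated logarithmic factor.

We give a deterministic fork-join algorithm with the same work and cache complexity and with span $O(\log^2 n)$. It needs only $M\ge B^{1+\epsilon}$, for any fixed $\epsilon>0$, and $n\ge Mp$. The additive term in the running time becomes $O(b\log p\log^2 n)$ under PWS, and $O(b\log^2 n)$ under a static scheduler that halves the set of cores at each fork.

The algorithm keeps its data in write-once trees, and we require the run-time system to give a core fresh stacks at each steal and at the corresponding join. There is then no false sharing on this data. The ranks are returned in a tree. Writing them to an ordinary array adds $O(bB\log B)$ time, which is absorbed when $n\ge pB^2\log B$. With the same conventions, $M\ge B^{1+\epsilon}$ also suffices under PWS for FFT with unit-time twiddle factors, and for recursive matrix multiplication in the bit interleaved layout.
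\end{abstract}

\section{Introduction}

Our subject is the running time of list ranking on a multicore. The machine has $p$ cores and an unbounded shared memory. Each core has a private cache of $M$ words, data moves in blocks of $B$ words, and a cache miss costs $O(b)$ time. An algorithm exposes parallelism by binary forks and joins, and mentions none of $p$, $M$ and $B$. Its execution is \emph{resource oblivious} if the scheduler too is ignorant of $M$ and $B$, and uses the cores only as places to which tasks can be moved.

Cole and Ramachandran \cite{CR11} introduced a deterministic scheduler of this kind, \emph{Priority Work Stealing} (PWS), with steal cost $s_P=O(b\log p)$. Their Theorem 4.1 states that a list of $n$ nodes can be ranked under PWS in time
\[
O\Big(\frac1p\big(n\log n+b\cdot\sort(n)\big)+s_P\log^2n\log\log n\Big),
\qquad \sort(n)=\frac nB\log_Mn,
\]
if $M\ge B^2\log^2B\log\log B$ and $n\ge Mp\log^{(k-1)}n$, for a constant $k$. We weaken both hypotheses and reduce the additive term.

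\head{False Sharing and Tall Caches.}
A write invalidates the copies of its block in all other caches. Cores that work on different words of one block can therefore delay each other by the cost of $\Theta(B)$ misses. As in \cite{CR11}, we call misses of this kind \emph{block misses}. They are the reason that the tall cache requirements in \cite{CR11} exceed $B^2$. Related analyses of randomized work stealing, sorting and general schedulers \cite{CR13,CR17a,CR17b} allow $O(B)$ misses per steal for false sharing, and the sorting and list ranking bounds in \cite{CR17a,CR17b} assume $M=\Omega(B^2)$. Sequential cache-oblivious comparison sorting, in contrast, needs only $M\ge B^{1+\epsilon}$, and some such assumption is necessary there \cite{BF03}.

\head{Schedulers and Parallel Time.}
The additive term above is the product of the steal cost and the span. To our knowledge, $O(\log^2n\log\log n)$ is the best published span for cache-oblivious fork-join list ranking with $O(n\log n)$ work and $O(\sort(n))$ misses. Ramachandran and Shi \cite{RS21} record it as the state of the art, and match it with a data-oblivious algorithm. Blelloch et al.\ \cite{BFGS20} obtain span $O(\log n)$ using test-and-set, without the sorting bound on misses. The parallel external memory algorithms in \cite{AGS10,JLS14} can have smaller additive terms, but they are tuned to $p$, $M$ and $B$.

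\head{Our Contributions.}
There are three parts. Table~\ref{tab} summarizes the outcome, which is stated in full in Theorem~\ref{thm:lr}.

1. We remove false sharing from the body of the computation. Arrays are stored as write-once trees, and a core moves to freshly allocated stacks whenever it passes a task or a result to another core. This rule is an addition to the run-time system of \cite{CR11}. It uses only the block-aligned allocation assumed there, and it does not change how PWS chooses steals. Steals now fragment the data, and we bound the resulting misses when $M\ge B^{1+\epsilon}$ and $n\ge Mp$. The same analysis applies to FFT and matrix multiplication (Theorem~\ref{thm:other}).

2. We reduce the span to $O(\log^2n)$, deterministically and without atomic operations in the algorithm. The tool is a radix sort that trades work for span. As the list shrinks we let the sort do more work per record, so that the average span of a contraction round is $O(\log n)$.

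3. We organize the sort so that its cache misses are spread evenly over the cores, for every $p\le n/M$. A static \emph{halving scheduler} (HS) then achieves the additive term $O(b\log^2n)$. This is smaller than the term in \cite{CR11} by a factor of $\log p\log\log n$.

\begin{table}[t]
\begin{center}
\begin{tabular}{|l||c|c|c|}
\hline
 & $M\ge$ & $n\ge$ & Additive term\\ \hline\hline
\cite{CR11}, PWS & $B^2\log^2B\log\log B$ & $Mp\log^{(k-1)}n$ & $b\log p\,\log^2n\log\log n$\\ \hline
This paper, PWS & $B^{1+\epsilon}$ & $Mp$ & $b\log p\,\log^2n$\\ \hline
This paper, HS & $B^{1+\epsilon}$ & $Mp$ & $b\log^2n$\\ \hline
\end{tabular}
\end{center}
\caption{List ranking in time $O((n\log n+b\cdot\sort(n))/p)$ plus an additive term. The last two rows use the stack rule of Section~\ref{sec:block} and return a tree. Output to an ordinary array adds $O(bB\log B)$, which is absorbed under the hypotheses of the first row.}
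\label{tab}
\end{table}

Several ingredients come from earlier work. Blelloch and Harper \cite{BH13} showed that immutable trees inherit locality from the order in which they are allocated. Giving parallel tasks their own storage is the idea behind reducers \cite{FHLL09} and hierarchical heaps \cite{RMAB16}. List contraction by sorting goes back to \cite{CGG95}, and was used in the fork-join setting in \cite{BGS10,CR11}. We break symmetry with one step of deterministic coin tossing \cite{CV86} and a search of a pairwise independent sample space \cite{Lu86}. The sort has the square-root recursion familiar from \cite{FLPR99}. From \cite{CR11} we take the counting of steals by priority, the argument behind its bound on usurpers, and the idea of spending the slack created by a shrinking list. HS is essentially the static mapping in \cite[Section 5.3]{CR11}.

\section{Computation Model}

A computation is a series-parallel dag formed by sequencing and binary fork-join. Each node performs $O(1)$ operations on words of $O(\log n)$ bits. The \emph{work} $W$ is the number of nodes, and the \emph{span} $T_\infty$ is the length of a longest path. A \emph{task} is a branch of a fork or a procedure call, and it counts as one of its own subtasks. A core executes a task depth first, left branch first, except that the scheduler may hand a right branch to another core.

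An operation takes $O(1)$ time and a miss takes $O(b)$ time, where $b\ge1$. Several cores may read a block at once. As in \cite{CR11}, memory is allocated in whole blocks, and different allocations share no block.

\subsection{Cache Misses}

Fix $\epsilon>0$, and put $\delta=\epsilon/(1+\epsilon)$ and $\eta=\delta/2$. Our algorithms and all hidden constants may depend on $\epsilon$. We assume throughout that $M\ge\max\{2,B^{1+\epsilon}\}$ and $n\ge Mp$. Since $B\le M^{1-\delta}$,
\begin{equation}\label{eq:tall}
r^\delta=O(r/B)\ \text{ if } r=\Omega(M),
\qquad\quad
\frac rB+r^\delta\le 2\,\frac MB\Big(\frac rM\Big)^{\delta}\ \text{ if } r\le M.
\end{equation}

We use one property of the replacement policy: a sequence of accesses by a core to at most $M/(2B)$ distinct blocks loads each of them at most once, in the absence of invalidations. Both LRU and optimal replacement have this property.

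We may assume that $M/B$ exceeds any given constant. Otherwise $M$ and $B$ are $O(1)$, and our final bounds follow by allowing $O(1)$ misses at every node.

\subsection{Block Misses}\label{sec:block}

\begin{definition}
A computation is \emph{write-once} if its memory consists of a read-only input and of \emph{cells} of $O(1)$ words, which are initialized when created, are never modified, and are reached only through pointers. The arguments and the result of a task occupy $O(1)$ words. Local state that must survive a call or a fork is saved in a cell, called a \emph{frame}, which points to the previous frame.
\end{definition}

\begin{definition}
The activity of each core is divided into \emph{stints}. A core ends its stint just before it hands a task to another core, and on arriving at the join of a fork whose right branch was handed over. Each stint starts with three freshly allocated stacks: one for frames, and two \emph{data stacks}, numbered $0$ and $1$. A task is \emph{split} if it is not executed within a single stint.
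\end{definition}

New cells always go on the stacks of the current stint. A frame that is no longer needed is popped if it belongs to the current stint, and is left in place otherwise.

Each call is told the number of the data stack that is to receive its result, and it puts its intermediate results on the other one. It pops these on returning if it is unsplit, and leaves them in place otherwise. By induction, an unsplit task leaves nothing on the data stacks except its result, and the cells of this result are consecutive. Thus scratch space is reused within a stint.

\begin{lemma}\label{lem:nofs}
In a write-once computation, no block of the input or of a stack is ever invalidated.
\end{lemma}
\begin{proof}
A core writes only to the stacks of its current stint. While the stint lasts, pointers into these stacks are held only by that core and by cells on these stacks, because older cells cannot be modified and the core passes nothing to another core before the stint ends. So no other cache holds one of these blocks during the stint. Afterwards the blocks are never written.
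\end{proof}

A task that is handed over, and later its result, pass through $O(1)$ separate blocks that are accessed $O(1)$ times. This costs $O(b)$ time, including the allocation of stacks, and we count it as a scheduling cost.

\section{Symmetric Computations and Algorithms}

\begin{definition}
A computation is \emph{symmetric} if its dag depends only on $n$, and the two branches of every fork have the same structure of steps, calls and forks. The \emph{level} of a task is the number of branches that contain it. The $2^h$ corresponding copies of a task of level $h$ form a \emph{collection}.
\end{definition}

In a symmetric dag all paths from the start to a node have the same length, the \emph{depth} of that node. The tasks in a collection begin at the same depth. All procedures in this section are write-once and symmetric. Where the data determines a choice, the shorter alternative is padded with empty steps.

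\subsection{Tree Arrays}

A \emph{tree array} of length $r$, a power of two, is a complete binary tree of cells with one record of $O(1)$ words at each leaf. Each internal node also holds a copy of the last record below it. Hence one descent, of $O(\log r)$ steps, finds a record by position, or by key within a sorted subtree. An interval of positions is \emph{aligned} if it is the set of leaves of a subtree.

Every array is built by a fork tree of the same shape as the array. The task that builds a subtree forks the tasks that build its two halves, and then creates the root cell. We use three basic procedures.

\head{Map} takes $O(1)$ arrays of length $r$ and descends through them together. Its $i$th output is a function of $i$ and their $i$th records. It may also read the ordinary input array in order, and return $O(1)$ sums over the records. An argument of length $r/2$ is used twice, and of an argument of length $2r$ only the left half is used.

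\head{Copy} builds a new array from any $r$ consecutive records of a source array. It first descends to the subtree $U$ with $r$ leaves in which the range begins, at offset $o$, and to the next such subtree $V$. (If there is none, then $o=0$ and we take $V=U$.) It then runs the following recursion. If $r=1$, it copies $U$. Otherwise let $Y_0,Y_1,Y_2,Y_3$ be the children of $U$ and $V$, and let $j=\lfloor 2o/r\rfloor$. It recurses in parallel on $(Y_j,Y_{j+1})$ and on $(Y_{j+1},Y_{j+2})$, both with offset $o-jr/2$. The recursion has $O(r)$ work and $O(\log 2r)$ span.

\head{A sweep} applies a length-preserving procedure to every aligned subarray of a given length. It forks down the top of the input tree, and joins the results into a new array. The tasks of this fork tree are its \emph{sweep tasks}.

\subsection{Merging and Sorting}

Let $c=\lceil5/\delta\rceil$. The sort has a parameter $k_0$, a power of two, and we write $x=2^{ck_0}$.

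\head{Merge.}
Let $k\ge k_0$, $q=2^k$ and $z=q^2$. The input is an array $A$ of length $g$, with $q^c\le g\le q^{2c}$. It consists of at most $q$ aligned runs of equal length, each sorted by a $k$-bit digit. The output $A'$ is $A$ sorted stably by this digit.

The array $A'$ is a concatenation of $z$ possibly empty \emph{segments} of $A$, one for each pair (digit, run), in lexicographic order. Let segment $i$, for $0\le i<z$, start at position $a_i$ in $A$ and at position $o_i$ in $A'$. Two descents give the start and length of a segment. We build a tree array of the triples $(i,a_i,o_i)$, computing each $o_i$ by its own parallel sum of segment lengths. This takes $O(z^2\log g)$ work and $O(\log g)$ span.

For an aligned interval $I$ of positions in $A'$, let $\iota(I)$ be the largest $i$ with $o_i\le\max I$. One descent in the table finds it. Call $I$ \emph{cut} if $o_{\iota(I)}>\min I$, that is, if some $o_i$ lies in $(\min I,\max I]$. An uncut interval lies within segment $\iota(I)$, so its contents form a known range of $A$. A cut interval contains $o_{\iota(I)}$, so disjoint cut intervals have different values of $\iota$.

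We assemble the cut intervals in stages, from short to long. Define
\begin{equation}\label{eq:stages}
f_0=0,\qquad f_{j+1}=\min\big\{\log(g/z),\ f_j+\max\{k_0,\lfloor f_j/(2c)\rfloor\}\big\},
\end{equation}
stopping at the first $J$ with $f_J=\log(g/z)$. Put $F_j=2^{f_j}$ and $t_j=g/(zF_j)$. For $j<J$, the array $D_j$ has $z$ slots of length $t_j$. For each cut interval $I$ of length $t_j$, slot $\iota(I)$ of $D_j$ will hold the contents of $I$. The other slots will be blank. The interval belonging to slot $i$, if any, is found by testing the one that contains $o_i$.

To \emph{fetch} an aligned interval of length $t_j$, we Copy it from $A$ if it is uncut, and from its slot in $D_j$ if it is cut. An interval of length $t_J=1$ is never cut. For $j=J-1,\dots,0$ in turn, we build $D_j$ from \emph{pieces} of length $t_{j+1}$, each of which is fetched or filled with blanks. Finally we build $A'$ by fetching its $z$ pieces of length $t_0$. Correctness follows by downward induction on $j$.

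The nodes of Merge that lie outside the recursions of its Copy calls (and of the blank fills) are its \emph{overhead}. Each piece contributes $\Theta(\log g)$ overhead nodes.

\begin{lemma}\label{lem:merge}
(i) $F_{j+1}/F_j\le\min\{q,\ xF_j^{1/(2c)}\}$, and $J=O(\log(2k/k_0))$.

(ii) Merge has $O(g^\delta)$ overhead nodes, $O(g)$ work and $O(k\log(2k/k_0))$ span. The arrays it builds have total length $O(g)$.

(iii) The ranges copied out of any one of the arrays $A,D_0,\dots,D_{J-1}$ are disjoint.
\end{lemma}
\begin{proof}
(i) The ratio is bounded by (\ref{eq:stages}), using $k_0\le k$ and $f_j\le2ck$. After $2c$ steps we have $f_j\ge2ck_0$, unless the sequence has ended. Each later step but the last multiplies $f_j$ by at least $1+1/(4c)$.

(ii) Each of the $J+1=O(k)$ stages has at most $zq=q^3$ pieces and has span $O(\log g)=O(k)$. So the overhead is $O(q^4k+q^3k^2)=O(q^5)=O(g^\delta)$. The total length of the $D_j$ is $\sum_jg/F_j\le2g$.

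(iii) A fetched interval either has length $t_0$, or is a piece of a unique cut interval of the next larger length. So no interval is fetched twice, which settles the claim for $D_j$. An uncut interval contains no cut interval, and hence no other fetched interval. The uncut fetched intervals are therefore disjoint, and so are their ranges in $A$.
\end{proof}

\head{Sort.}
We define two procedures that sort stably on a field of $k$ bits, where $k\ge k_0$ is a power of two.

\begin{itemize}
\item $\mathrm{Pass}_k$ takes an array of length between $2^{ck}$ and $2^{2ck}$. It sweeps $\mathrm{Sort}_k$ over the subarrays of length $2^{ck}$. Then, while more than one run remains, it sweeps Merge over groups of $2^k$ consecutive runs, or over all the runs if fewer are left. There are at most $c$ sweeps of Merge.
\item $\mathrm{Sort}_k$ takes an array of length $2^{ck}$. If $k>k_0$, it applies $\mathrm{Pass}_{k/2}$ to the low half of the field and then to the high half. If $k=k_0$, it uses brute force: for each of the $x$ output positions in parallel, it computes the stable ranks of all $x$ records by parallel sums, and selects the right record. This has $O(x^3\log x)=O(x^4)$ work and $O(\log x)$ span.
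\end{itemize}

The full procedure, \emph{RSort}, sorts $m$ records with keys of $O(\log n)$ bits, where $\sqrt n\le m\le n$. Let $K$ be the largest power of two with $2^{cK}\le m$. Then $m<2^{2cK}$ and $K=\Theta(\log n)$. We require $k_0\le K$. RSort applies $\mathrm{Pass}_K$ to the $O(1)$ fields of the key, least significant first.

The calls of $\mathrm{Sort}_k$ and Merge are the \emph{main calls}. The \emph{size} of a main call is the length of its input. Put
\[
T(k_0)=\log n\cdot\log^2(2K/k_0).
\]

\begin{lemma}\label{lem:sort}
Let RSort be called at level $0$.

(i) A main call or sweep task on $r$ records has level $\log(m/r)$. For every $t\ge0$, there are $O(\log n/\log(2+t))$ collections of main calls of size at least $t$.

(ii) The work is $O(x^3m\log n)$ and the span is $O(T(k_0))$. Each node lies in $O(\log n)$ tasks.
\end{lemma}
\begin{proof}
Every fork that encloses a main call or a sweep task belongs to a sweep, and halves the number of records. There are $O(K/k)$ collections of main calls with parameter $k$, and their sizes lie between $2^{ck}$ and $2^{2ck}$. Summing over the powers of two $k\ge\max\{1,(\log t)/(2c)\}$ gives (i).

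Apart from nested main calls, a collection has work $O(m)$, or $O(x^3m)$ in the brute force case, and span $O(k\log(2k/k_0))$. There are $\log(2K/k_0)$ values of $k$, and the work and span bounds follow. Within a Merge or a brute force call of size $g$, tasks are nested $O(\log g)$ deep, which with (i) gives the last claim.
\end{proof}

\subsection{The List Ranking Algorithm}

The input is an ordinary array that gives the successor $\nxt(v)$ and the weight $w(v)$ of each node $v$ of one list. Nodes are named by their positions, and sums of weights fit in $O(1)$ words. The tail $v^*$ has $\rk(v^*)=0$, and for $v\ne v^*$,
\begin{equation}\label{eq:rank}
\rk(v)=w(v)+\rk(\nxt(v)).
\end{equation}
We pad the input with blanks so that $n$ is a power of two and exceeds a suitable constant.

Algorithm LR first finds the tail and the head by a Map. The head is the sum of all names minus the sum of all successors. It then sets $\nxt(v^*)$ to the head, and performs $R=3\log n$ rounds of contraction. Let
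\[
y_i=2^{\lfloor i/6\rfloor},\qquad m_i=n/y_i\qquad(0\le i\le R),
\]
so that $m_i\ge\sqrt n$. Round $i$, for $0\le i<R$, starts with an array $L_i$ of length $m_i$, which holds the \emph{live} nodes in order of name, followed by blanks. The invariant is that $v^*$ is live, that $\nxt$ is a cyclic permutation of the live nodes, and that (\ref{eq:rank}) holds for the live nodes other than $v^*$.

Since $\nxt$ is a permutation, sorting the records by $\nxt$, with blanks last, moves each record to the position of its successor. A Map then tells each node its predecessor. By sorting on predecessors in the same way, every node can read $O(1)$ words from its successor. Round $i$ consists of the following steps.

\begin{enumerate}
\item Give node $v$ the color $\chi(v)=1+2j+v_j$, where $j$ is the lowest bit in which $v$ and $\nxt(v)$ differ and $v_j$ is that bit of $v$. (If $v^*$ is the only live node, its color is immaterial.) Each node reads the color of its successor. We regard colors as nonzero vectors in $\mathbb F_2^\kappa$, where $2^\kappa=O(\log n)$.
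\item For $\alpha\in\mathbb F_2^\kappa$, let $Z_\alpha$ be the set of live $v\ne v^*$ with $\langle\alpha,\chi(v)\rangle=1$ and $\langle\alpha,\chi(\nxt(v))\rangle=0$. Sort the color pairs of the live nodes other than $v^*$. Fork over all $\alpha$ and all pairs of colors, and count the occurrences of each pair by two descents. At the joins, compute the sizes $|Z_\alpha|$ and find a largest one. Mark the nodes of that set $Z_\alpha$.
\item Each node $v$ with a marked successor $u$ replaces $w(v)$ by $w(v)+w(u)$, and $\nxt(v)$ by $\nxt(u)$.
\item Sort the records into an array $X_i$ that begins with the unmarked live nodes in order of name. Form $L_{i+1}$ from the first $m_{i+1}$ records of $X_i$, blanking the marked ones.
\end{enumerate}

The rounds are then undone in reverse order, starting from $\rk(v^*)=0$. Given the ranks for $L_{i+1}$, we attach them to $X_i$ by a Map and sort by name, which aligns them with $L_i$. Using the successors and weights of $L_i$, each marked node then reads the rank of its successor and applies (\ref{eq:rank}).

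Every sort is a call of RSort at level $0$, on an array built by a Map that attaches the keys. In round $i$ we take $k_0$ to be the largest power of two not exceeding $\max\{1,\eta\log y_i/(8c)\}$. Since $\log y_i\le\log m_i<2cK$, we have $k_0\le K$. Also
\begin{equation}\label{eq:slack}
x^4=O\big(y_i^{\eta/2}\big)\qquad\text{and}\qquad k_0=\Omega(i+1).
\end{equation}

\begin{lemma}\label{lem:lr}
LR computes all ranks, with $O(n\log n)$ work and $O(\log^2n)$ span. Each node of its dag lies in $O(\log n)$ tasks.
\end{lemma}
\begin{proof}
Let $u=\nxt(v)\ne v$. If $\chi(u)=\chi(v)$, then both nodes chose the same $j$ and $u_j=v_j$, contrary to the choice of $j$. So the two colors are distinct nonzero vectors over $\mathbb F_2$, and hence are linearly independent. Each live $v\ne v^*$ therefore lies in $Z_\alpha$ for a quarter of all $\alpha$, and a largest $Z_\alpha$ contains at least a quarter of these nodes. The successor of a marked node is unmarked, so Step 3 preserves the invariant, and undoing a round gives correct ranks.

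If $n_i$ nodes are live after $i$ rounds, then $n_i-1\le(3/4)^i(n-1)<2^{-i/3}n$. Hence $n_i\le m_i$ and $n_R=1$.

A round and its undoing use $O(1)$ sorts and Maps, and one search for $\alpha$. The search has $O(\log^4n)$ work and $O(\log n)$ span. A leaf of a Map needs $O(\log n)$ operations on registers, which cause no misses. By Lemma~\ref{lem:sort} and (\ref{eq:slack}), the total work is $O(\sum_iy_i^{\eta/2-1}n\log n+\log^5n)=O(n\log n)$. Since $K=O(R)$ and $\log^2t=O(\sqrt t)$ for $t\ge1$, the total span is of order
\begin{equation}\label{eq:span}
\sum_{i<R}T(k_0)=O\Big(\log n\sum_{i=1}^R\sqrt{R/i}\Big)=O(\log^2n).
\end{equation}
The last claim follows from Lemma~\ref{lem:sort}(ii), since the rounds are nested only $R$ deep.
\end{proof}

\subsection{Data Layout and Cache Costs}

We now bound cache misses in a form that is valid for any schedule.

\begin{definition}
A node of a tree array is \emph{loose} if the task that built its subtree is split.
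\end{definition}

The loose nodes are no more numerous than the split tasks. If a node with $r$ leaves is not loose, then none of its descendants is loose, and its subtree occupies $O(r)$ consecutive words.

\begin{lemma}\label{lem:copy}
Consider a task of Map, or of the recursion of Copy, that builds $r$ leaves, has $\sigma$ split subtasks, and visits $\ell$ loose source nodes. It incurs $O(1+r/B+\sigma+\ell)$ misses. In the case of Copy, all but $O(\log 2r)$ of the visited nodes have all their leaves in the copied range.
\end{lemma}
\begin{proof}
Call a subtask good if it builds at most $B$ leaves, is unsplit, and has no loose argument. A good subtask touches $O(1)$ blocks in all. Each source node is an argument of $O(1)$ subtasks, so $O(r/B+\sigma+\ell)$ subtasks are not good. Each of these makes $O(1)$ accesses of its own and has at most two children. This gives the bound. The nodes that Copy visits at any one height are consecutive in $UV$, and all but the first and last lie within the range.
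\end{proof}

The same bound, with $\ell=0$, holds for filling a piece with blanks.

Let $C$ be a sufficiently large constant. A main call or sweep task is \emph{easy} if it has at most $M/C$ records, it is unsplit, and the root of its input is not loose. Otherwise it is \emph{hard}.

\begin{lemma}\label{lem:hard}
Let $\tau$ be a sweep task or a call of RSort on $r$ records, with $\sigma$ split subtasks and with $\ell$ loose nodes in its input. Then $\tau$ incurs
\[
O\Big(1+\frac rB+\sigma+\ell+x^4\sum\Big(\frac gB+g^\delta\Big)\Big)
\]
misses, where the sum is over the hard main calls in $\tau$, and $g$ is the size of the call.
\end{lemma}
\begin{proof}
An unsplit main call or sweep task on $r'$ records uses $O(r')$ words of stack. For Merge this follows from Lemma~\ref{lem:merge}(ii), and brute force stores only frames and its output. A sweep task holds its output and the space of one call at a time. A recursive Sort call holds $O(1)$ arrays of length $r'$, and the space of one Merge or of one Sort call of size $\sqrt{r'}$. Consequently an easy task touches $O(1+r'/B)$ blocks. These fit in half the cache, so it incurs $O(1+r'/B)$ misses.

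Next consider a sweep, or a sweep task, on $r'$ records, and leave out the hard calls at its leaves. Each hard sweep task makes $O(1)$ accesses of its own and has at most two children. The maximal easy tasks have disjoint inputs. Only $O(r'/M)$ sweep tasks have more than $M/C$ records. So the cost is $O(1+r'/B)$, plus $O(1)$ for each sweep task that is split or whose input has a loose root.

RSort and each hard recursive Sort call consist of $O(1)$ sweeps. A brute force call costs $O(x^4)$. By Lemmas~\ref{lem:merge} and~\ref{lem:copy}, a hard Merge costs $O(g/B+g^\delta)$, plus $O(1)$ for each split subtask and for each loose node of $A$ and of the $D_j$. Here the $O(\log g)$ visited nodes per piece that extend outside the copied range are covered by the overhead. The other loose nodes are charged once, because the ranges are disjoint.

Finally, the output of a sweep is consumed by at most one later sweep. A node of it is the input of at most two sweep tasks, and lies in the input of at most one Merge. So each loose node is charged $O(1)$ times in all, and there are at most $\ell+\sigma$ of them.
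\end{proof}

\section{Priority Work Stealing and the Halving Scheduler}

In this section we bound running times under PWS, which is recalled in Section~\ref{sec:pws}, and under HS.

For HS we round $p$ down to a power of two. The root task is given all the cores. At a fork, a group of two or more cores is divided equally between the branches, and the first core of the group hands the right branch to the first core of the second half. The group is reunited at the join. For $p\ge2$, call a branch of level $\log p$ a \emph{solo task}. It is executed by one core in one stint. The \emph{solo cost} $Q^*$ of a computation is the sum, over its collections of solo tasks, of the largest number of misses incurred by a task in the collection.

The following two lemmas are the core of the analysis. In both, RSort is called at level $0$ on an array of length $m=n/y$ that was built by a Map at level $0$. They are proved in Sections~\ref{sec:pwsmiss} and~\ref{sec:hs}.

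\begin{lemma}\label{lem:pwssort}
Under PWS, RSort incurs $O(x^4y^{-\eta}\sort(n)+\sigma+\ell)$ misses, where $\sigma$ is the number of its split subtasks and $\ell$ is the number of loose nodes in its input.
\end{lemma}

\begin{lemma}\label{lem:hssort}
Under HS with $p\ge2$, RSort has solo cost $O(x^4y^{-\eta}\sort(n)/p+T(k_0))$.
\end{lemma}

\subsection{PWS Scheduling}\label{sec:pws}

At a fork, a core appends the right branch to its private queue and enters the left branch. It later executes the right branch itself, unless that branch has been stolen from the head of the queue. At the join of a stolen branch, the first core to arrive becomes idle and the second continues. Thus a queue holds only right branches of forks that enclose its owner's current node, in increasing order of depth from the head. Its tail grows and shrinks with the frame stack, and its misses are bounded in the same way.

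We use the distributed implementation in \cite[Section 4.7]{CR11}. It runs in \emph{phases} of $O(s_P)$ time, where $s_P=b\log 2p$. The phases take a constant fraction of each core's time, and proceed even while a core waits for a block. In a phase, each busy core reports the depth at which the head of its queue begins. If its queue is empty, it reports one more than the depth of its current node. The least report $d$ is the \emph{value} of the phase. Idle cores are matched to reported head tasks of depth $d$, until the cores or the tasks run out. At the end of the phase, we let the owner of each matched task hand it over, unless the owner has started it in the meantime.

The next lemma is essentially contained in \cite{CR11}. We prove it in the form that we need.

\begin{lemma}\label{lem:pws}
Suppose that the two branches of every fork have the same span.

(i) When a task of depth $d$ is stolen, every node of smaller depth has been started.

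(ii) At most $p$ tasks of any one depth are matched, and hence at most $p$ are stolen.

(iii) An execution with $Q'$ cache misses in all, and no block misses, takes time $O((W+bQ')/p+s_PT_\infty)$.
\end{lemma}
\begin{proof}
Consider a phase of value $d$. If there were no further steals, the busy cores would complete the computation, and after its report each would start only nodes of depth at least $d$. This proves (i). Moreover, from its report onwards each core holds at most one queued task of depth $d$ in total. It is the reported head, or it comes from the node being executed at the time of the report. A task is matched at most once. Applying this to the first phase of value $d$ proves (ii).

Call a phase \emph{slack} if it leaves some idle core unmatched. Within $O(b)$ time after the first phase of value $d$, all nodes of depth less than $d$ are finished. If a slack phase of value $d$ begins after that, all remaining tasks of depth $d$ are started by its end, so it is the last phase of value $d$. Hence the slack phases last $O(s_PT_\infty)$ time in all.

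An idle core is in a slack phase, or is matched in the current phase, or has become idle since its last report. There are $O(pT_\infty)$ matches. A core becomes idle only at the start, or at the join of a stolen branch, once per steal. So the total idle time is $O(p\,s_PT_\infty)$, and this also covers the cost of the steals. The total time spent on nodes is $O(W+bQ')$. Dividing by $p$ gives (iii).
\end{proof}

\subsection{Cache Misses under PWS}\label{sec:pwsmiss}

\begin{lemma}\label{lem:split}
Let a symmetric computation be scheduled by PWS.

(i) If each node lies in $O(\log n)$ tasks, then $O(pT_\infty\log n)$ tasks are split.

(ii) In a collection of $N$ tasks, $O(p^{1-\eta}N^\eta)$ are split.
\end{lemma}
\begin{proof}
A task is split only if a steal is made from the core that started it while that core is inside it. Indeed, the only other way for the stint to end within the task is at the join of a stolen subtask, and that requires an earlier steal of this kind. With Lemma~\ref{lem:pws}(ii), this gives (i).

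For (ii), call such a steal \emph{inner} if the stolen branch was forked inside the task, and \emph{outer} if it was forked by an enclosing fork. Just before the first inner steal in the collection, all $N$ tasks have been started, by Lemma~\ref{lem:pws}(i). Each unfinished one then occupies a core of its own. So at most $\min\{p,N\}$ tasks ever suffer an inner steal.

The forks that enclose tasks of the collection lie at $\log N$ depths, with $2^j$ forks at the $j$th of these, $0\le j<\log N$. So there are at most $\sum_j\min\{p,2^j\}$ outer steals, and each splits at most one task of the collection. Now use $\min\{p,t\}\le p^{1-\eta}t^\eta$ and sum the geometric series.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pwssort}]
We bound the sum in Lemma~\ref{lem:hard}. Consider a collection of $N=m/g$ main calls of size $g$. If $g>M/C$, it contributes $O(m/B)$, by (\ref{eq:tall}).

Suppose that $g\le M/C$. The tasks that built the inputs of these calls also form a collection of $N$ tasks. By two applications of Lemma~\ref{lem:split}(ii), the number of hard calls is $O(p^{1-\eta}N^\eta)$. Using $p\le n/M$, (\ref{eq:tall}) and $\delta=2\eta$, their contribution is of order at most
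\[
\Big(\frac nM\Big)^{1-\eta}\Big(\frac n{yg}\Big)^{\eta}\cdot\frac MB\Big(\frac gM\Big)^{2\eta}
=y^{-\eta}\,\frac nB\Big(\frac gM\Big)^{\eta}.
\]

Thus every collection contributes $O(y^{-\eta}n/B)$. By Lemma~\ref{lem:sort}(i), $O(\log_Mn)$ collections have $g\ge\sqrt M$. Each of the other $O(\log n)$ collections gains a further factor $M^{-\eta/2}=O(1/\log M)$. The sum is therefore $O(y^{-\eta}\sort(n))$. The terms $1+m/B$ in Lemma~\ref{lem:hard} obey the same bound, since $y\le\sqrt n$ and $\sort(n)\ge n^\delta$.
\end{proof}

The next corollary disposes of the misses that are charged to split tasks.

\begin{corollary}\label{cor:pws}
Consider a symmetric write-once computation with span polylogarithmic in $n$, in which each node lies in $O(\log n)$ tasks. Suppose that under PWS it incurs $O(Q+\sigma)$ misses, where $\sigma$ is the number of split tasks and $Q\ge n/B$. Then it runs in time $O((W+bQ)/p+s_PT_\infty)$.
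\end{corollary}
\begin{proof}
By Lemmas~\ref{lem:nofs}, \ref{lem:pws}(iii) and~\ref{lem:split}(i), the only other term is $O(bT_\infty\log n)$. If $p\ge\sqrt n$, this is $O(s_PT_\infty)$. Otherwise, by (\ref{eq:tall}), $Q/p\ge n/(pB)=\Omega((n/p)^\delta)=\Omega(n^{\delta/2})$, and the term is $O(bQ/p)$.
\end{proof}

\subsection{Cache Misses under HS}\label{sec:hs}

\begin{lemma}\label{lem:hs}
Under HS with $p\ge2$, a symmetric write-once computation runs in time $O(W/p+bQ^*+bT_\infty)$.
\end{lemma}
\begin{proof}
Contract each solo task to a vertex. In the resulting dag a ready vertex never waits for a core, so the running time is the largest total duration of a path. A node outside the solo tasks takes $O(b)$ time, including any hand-over. A path meets each collection of solo tasks once, and the $p$ tasks in the collection have equal work.
\end{proof}

HS cannot repair an imbalance, so we must show that no solo task reads badly fragmented data. This is the purpose of the slow growth of the $F_j$ in (\ref{eq:stages}).

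\begin{proof}[Proof of Lemma~\ref{lem:hssort}]
Let $e=m/p$, which may be less than $1$. In the input of RSort, and in the output of any sweep or main call, a subtree with $r$ leaves is built at level $\log(m/r)$. Its root is therefore not loose if $r\le e$. In $D_j$ such a subtree is built at level $\log(m/(F_jr))$, and its root is not loose if $r\le e/F_j$. We say that these arrays have \emph{grain} $e$ and $e/F_j$, respectively. In an array of grain $\gamma$, at most $2t/\gamma$ loose nodes have all their leaves in a given range of length $t$.

By Lemma~\ref{lem:sort}(i), a solo task is either a sweep task on $e$ records, or lies inside a Merge or a brute force call of size $g>e$. We treat these cases in turn.

\emph{Sweep tasks.} Here $e\ge1$, and Lemma~\ref{lem:hard} applies with $\sigma=\ell=0$. The only hard calls are those of size $g>M/C$. There are $O(\log_Mn)$ collections of these. If one of them lies inside solo tasks, it has $e/g$ calls in each, and contributes $O(x^4e/B)$ by (\ref{eq:tall}). The remaining term of Lemma~\ref{lem:hard} is $O(1+e/B)=O(e/B+e^\delta)$. It arises $O(1)$ times in RSort itself, and $O(1)$ times for each collection of Sort calls of size greater than $e$.

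\emph{Overhead and brute force.} A collection of Merge calls of size $g>e$ has $O(mg^{\delta-1})$ overhead nodes. The $p$ tasks of a collection of solo tasks contain equally many of them. Allowing $O(1)$ misses per node, they add $O(eg^{\delta-1})=O(e^\delta)$ to the solo cost. In the same way, a collection of brute force calls of size greater than $e$ adds $O(x^4e^\delta)$.

\emph{Copying.} Fix a collection of Merge calls of size $g>e$. The construction of $D_j$ contains solo tasks only if $F_j\le e$, and each of them then builds $e/F_j$ leaves. Its sources, $A$ and $D_{j+1}$, have grain at least $e/F_{j+1}$. By Lemma~\ref{lem:merge}(i), the number of loose nodes within the ranges that it copies is at most
\[
2F_{j+1}/F_j\le2xe^{1/(2c)}.
\]
There are at most $\log 2e$ such stages, and $1/(2c)<\delta$. In the construction of $A'$, a solo task builds $e$ leaves from sources of grain $e$. By Lemma~\ref{lem:copy}, all stages together cost $O(e/B+xe^\delta)$, plus $O(\log g)$ for each piece that a solo task works on. If the solo task contains whole pieces, this last cost is covered by their overhead nodes. Otherwise it works on one piece, and the cost is $O(\log g)$ for the stage. Summed over all stages of all collections, as in the span bound of Lemma~\ref{lem:sort}, this is $O(T(k_0))$.

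There are $O(\log n/\log(2+e))$ collections of main calls of size greater than $e$. So the solo cost is
\[
O\Big(x^4\Big(\frac eB+e^\delta\Big)\Big(\log_Mn+\frac{\log n}{\log(2+e)}\Big)+T(k_0)\Big).
\]
Now $ey=n/p\ge M$. By (\ref{eq:tall}), $e/B+e^\delta=O(y^{-\delta}n/(pB))$. Also $\log M\le\log y+\log(2+e)\le(1+\log y)\log(2+e)$. The lemma follows, since $y^{-\delta}(1+\log y)=O(y^{-\eta})$.
\end{proof}

\subsection{Block Misses at the Output}

Suppose that the result is wanted in an ordinary array of $n$ words, allocated separately. We traverse the final tree array as in a Map, and let leaf $i$ write word $i$. This is the only step of the algorithm that can incur block misses. We assume that a core that obtains a block completes its pending write before losing the block. We make no assumption of fairness.

\begin{lemma}\label{lem:out}
Beyond the cost of one more Map, writing the output adds the following to the running time.

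(i) Under PWS, $O(bB\log B)$ in general, and $O(bB)$ if $B$ is a power of two.

(ii) Under HS, $O(bB)$ in general, and nothing if $B$ is a power of two.
\end{lemma}
\begin{proof}
We may assume $B\ge2$. A block of the output is written at most $B$ times, so a stint waits $O(bB)$ time in all for any one block. A stint writes consecutive words, and so shares at most two blocks with other stints. Under HS each core writes $n/p\ge B$ words in one stint. If $B$ is a power of two, these words form whole blocks. This proves (ii).

Under PWS, the number of stints in this step is $O(1)$ plus $O(1)$ per steal. There are $O(n/B^2)$ branches with at least $B^2$ leaves. By Lemma~\ref{lem:pws}(ii), $O(p\log B)$ smaller branches are stolen. The total waiting time is thus $O(bn/B+pbB\log B)$, and it is divided by $p$ in the proof of Lemma~\ref{lem:pws}(iii). In that proof the nodes at one depth may now take $O(bB)$ time, which lengthens the slack phases by $O(bB)$ in all.

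If $B$ is a power of two, each task with $B$ leaves owns one block. No block is shared between cores before the first inner steal from one of these tasks, and by then all of them have been started. From that moment, each unfinished one always has a core working in it, so one of its $O(B)$ nodes finishes every $O(b)$ time. They are all complete after a further $O(bB)$ time, and only the joins above them remain.
\end{proof}

\subsection{List Ranking}

\begin{theorem}\label{thm:lr}
Fix $\epsilon>0$. LR is a deterministic fork-join algorithm for list ranking that uses none of $p$, $M$ and $B$, and has $O(n\log n)$ work and $O(\log^2n)$ span.

Let $M\ge B^{1+\epsilon}$ and $n\ge Mp$, and let the stacks be managed as in Section~\ref{sec:block}. Then LR has sequential cache complexity $O(\sort(n))$, incurs no block misses on its data, and returns the ranks in a tree array in time
\begin{align*}
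&O\Big(\frac1p\big(n\log n+b\cdot\sort(n)\big)+s_P\log^2n\Big)&&\text{under PWS,}\\
&O\Big(\frac1p\big(n\log n+b\cdot\sort(n)\big)+b\log^2n\Big)&&\text{under HS.}
\end{align*}

With output to an ordinary array, and with its block misses counted, the PWS bound still holds if $n\ge pB^2\log B$, or if $B$ is a power of two and $n\ge pB^2$. The HS bound still holds if $B$ is a power of two or $n\ge pB^2$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:lr} gives the work and span, and Lemma~\ref{lem:nofs} excludes block misses. By (\ref{eq:slack}), the factors $x^4y_i^{-\eta}$ sum to $O(\sum_iy_i^{-\eta/2})=O(1)$ over all rounds.

Consider PWS, and let $\sigma$ be the total number of split tasks. Each array built at level $0$ is an argument of $O(1)$ Maps and sorts. By Lemma~\ref{lem:pwssort}, the sorts incur $O(\sort(n)+\sigma)$ misses in all. By Lemma~\ref{lem:copy}, the Maps incur $O(\log n+n/B+\sigma)$. The searches for $\alpha$ incur $O(\log^5n)$, which is $O(\sort(n))$ because $\sort(n)\ge n^\delta$. Corollary~\ref{cor:pws} now gives the PWS bound. For $p=1$ we have $\sigma=0$, which gives the sequential cache complexity, and also the HS bound in that case.

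Consider HS with $p\ge2$. By Lemma~\ref{lem:hssort} and (\ref{eq:span}), the sorts have total solo cost $O(\sort(n)/p+\log^2n)$. In a Map of length $m$, a solo task builds $m/p$ leaves from arguments of grain at least $m/(2p)$, and so incurs $O(1+m/(pB))$ misses. These terms sum to $O(\log n+n/(pB))$. By symmetry, the searches for $\alpha$ have solo cost $O((\log^5n)/p)$. Lemma~\ref{lem:hs} gives the HS bound.

The claims about ordinary arrays follow from Lemma~\ref{lem:out}, since $b\cdot\sort(n)/p\ge bn/(pB)$.
\end{proof}

\subsection{FFT and Matrix Multiplication}

In \cite{CR11}, FFT requires $M\ge B^2\log B\log\log B$, and Strassen's algorithm requires $M\ge B^2\log^2B$. The analysis above lowers these requirements too. Here $n$ is the number of input entries per vector or matrix. It is a power of two for FFT, and a power of four for square matrices. Matrices are in the bit interleaved layout, which stores the four quadrants one after another, recursively.

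\begin{theorem}\label{thm:other}
Let $M\ge B^{1+\epsilon}$ and $n\ge Mp$, and let the stacks be managed as in Section~\ref{sec:block}. Each of the following can be computed under PWS, with no block misses on its data and with the output in a tree array, in time $O((W+bQ)/p+s_PT_\infty)$.

(i) FFT, if twiddle factors can be computed in $O(1)$ time, with $W=n\log n$, $Q=\sort(n)$ and $T_\infty=\log n\log\log n$.

(ii) The matrix product, by Strassen's recursion $(v=7)$ or the classical one $(v=8)$, with $W=n^{\omega}$, $Q=(n/B)(n/M)^{\omega-1}$ and $T_\infty=\log^2n$, where $\omega=\log_4v$.

Output to an ordinary array adds the time given in Lemma~\ref{lem:out}(i).
\end{theorem}
\begin{proof}
(i) Take $k_0=1$, and replace the increment in (\ref{eq:stages}) by $k$. Then $J=O(1)$, so RSort has span $O(\log n\log\log n)$. Lemma~\ref{lem:pwssort} is unaffected, since of the two bounds on $F_{j+1}/F_j$ it needs only $q$. Sort the input into bit-reversed order, give each record its new position as its key, and run RSort again. Stage $j$ of the radix-two FFT combines the values of the records whose keys differ only in bit $j$. We perform it within the calls of $\mathrm{Sort}_1$ on bit $j$, which have constant size. Each record meets the bits in increasing order, so we need only check that partners lie in the same call.

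Let $E$ be an interval of the $\log n$ key bits. Say that an array is \emph{grouped on} $E$ if it is a concatenation of groups, each of which lists, in increasing order, $2^{|E|}$ keys that agree outside $E$. Aligned subarrays of length at least $2^{|E|}$ inherit this property. If $E'$ is a low-order part of $E$, then such an array is also grouped on $E'$, and sorting it stably on $E'$ leaves it grouped on $E\setminus E'$. Initially the array is grouped on all the bits. By induction, each Sort call receives an input grouped on the key bits in its field, as required. Lemma~\ref{lem:pwssort} with $y=1$, Lemma~\ref{lem:copy} and Corollary~\ref{cor:pws} give the bound.

(ii) First convert the inputs to tree arrays by Maps. A call on $r$ entries builds its $2v$ operands by Maps and makes $v$ recursive calls in parallel. It builds its result by a Map whose top two levels select the quadrant. The work and span are as stated. For $v=7$, use a fork tree with eight leaves in which one bottom fork and its join are replaced by empty steps around a single call. The branches of each fork still have equal span, and the numbers of enclosing forks, $7^j$, $2\cdot7^j$ and $3\cdot7^j$, still grow geometrically. So the proofs of Lemma~\ref{lem:split} and Corollary~\ref{cor:pws} apply.

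Call a recursive call easy if $r\le M/C$, it is unsplit, and neither operand has a loose root. An easy call touches $O(1+r/B)$ blocks. By Lemma~\ref{lem:copy}, a hard call, together with its easy children, incurs $O(r/B)$ misses, plus $O(1)$ for each split task or loose node involved. The latter charges total $O(\sigma)$.

At recursion level $j$ there are $v^j$ calls, with $r=n/4^j$. The levels with $r>M/C$ contribute $O(Q)$. Each later level has $O(p^{1-\eta}v^{j\eta})$ hard calls, and contributes $O(p^{1-\eta}v^{j\eta}n/(4^jB))$. These bounds decrease geometrically, since $v^\eta<4$. At the first such level, $v^j\ge4^j\ge n/M\ge p$, so the bound there is $O(v^jn/(4^jB))=O(Q)$. Corollary~\ref{cor:pws} completes the proof.
\end{proof}

\section{Discussion}

\subsection{More Cores}

The one property of the cache that we used remains true if $M$ is replaced by a smaller value. Hence, when $\max\{2,B^{1+\epsilon}\}\le n/p<M$, Theorem~\ref{thm:lr} holds with $n/p$ in place of $M$. The algorithm and the schedulers are unchanged.

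\subsection{Limitations}

Our rule does not reclaim the stacks of a finished stint. We therefore claim no bound on space, except that the number of blocks touched is at most the number of misses. Under PWS, an ordinary output array brings back an additive cost that is at least linear in $B$ in our analysis. It is paid once, however many write-once computations precede it.

Jacob, Lieber and Sitchinava \cite{JLS14} give a lower bound for contracting a list in a parallel external memory model in which edges are indivisible. In our range of parameters it is $\Omega(\min\{n,\sort(n)\}/p)$ parallel block transfers. So the term $b\cdot\sort(n)/p$ matches that bound whenever $\sort(n)\le n$. We prove no lower bound on the span.

\section{Conclusion}

With write-once trees and fresh stacks at steals, resource oblivious list ranking attains the sorting bound under the tall cache assumption $M\ge B^{1+\epsilon}$ of sequential sorting, for every input at least as large as the combined caches. The remaining additive term is $O(s_P\log^2n)$ under PWS and $O(b\log^2n)$ under HS. We leave open whether a fork-join algorithm without atomic operations can combine $O(\sort(n))$ cache-oblivious misses with span $o(\log^2n)$.

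\end{document}
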